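\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\def\de{{\rm d}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\GG{\mathcal G}
\def\NN{\mathcal N}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Optimal change point estimation for the telegraph process from sparse or noisy observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The position of a telegraph process is recorded every $\Delta$ time units, with Gaussian errors of variance $\sigma^2\ge0$. The switching rate $\lambda$ and the speed $v$ are both unknown and may both change. Put $\ell^2=\Delta^2+4\sigma^2\Delta\lambda/v^2$. We prove that, for every mesh and every noise level, the minimax error in dating a change of $\lambda$ by a fixed factor is of order $\lambda^{-1}(1+\lambda\ell)^3$. Consistent estimation is possible if and only if the record is much longer than this. When $\lambda\ell\to\infty$, so that single runs are invisible, we prove local asymptotic normality with an explicit information matrix. This yields efficient estimators of the change point and of the rates, and an optimal test of a diffusion against a telegraph process. In this regime more than three fifths of the information on $\lambda$ lies in a statistic of order four.
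\end{abstract}

\section{Introduction}

A particle that travels on the line at speed $v$, and turns back at the events of a Poisson process of rate $\lambda$, has position
\begin{equation}\label{tel}
X(t)=\int_0^t v\,S(s)\,\de s,
\end{equation}
where $S(s)=\pm1$ is its direction. This is the telegraph process of Goldstein (1951) and Kac (1974). It replaces Brownian motion when finite speed matters, for instance for animal movement (Holmes, 1993) and asset prices (Di Crescenzo and Pellerey, 2002). Over times much longer than $1/\lambda$ it resembles a Brownian motion with variance $D=v^2/\lambda$ per unit time (see Barrera and Lukkarinen, 2022, for Wasserstein bounds). We call $D$ the diffusivity.

The estimation of $\lambda$ from positions sampled with mesh $\Delta$ was studied by De Gregorio and Iacus (2008) and by Iacus and Yoshida (2009). De Gregorio and Iacus (2007) considered a change in $\lambda$. They applied the least squares method of Bai (1994) to the indicators that an increment is shorter than $v\Delta$, and found the rate and the limit law of the estimator. Their theory requires exact positions, a known constant speed and $\Delta\to0$, and it gives no lower bound. In their own data examples the mesh is not small and the speed is unknown; for the Dow-Jones series its estimate doubles at the change point. This raises the question of how well a change of rate can be dated from such data by any method. The difficulty is that the speed may change together with the rate and leave $D$ unchanged.

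Several related problems have been treated. Khasminskii and Kutoyants (2018) estimated the fixed rates of a two-state signal, here the velocity, observed in white noise. Plomer {\it et al.} (2024) detected individual changes of direction and speed in a track. For diffusions observed with errors, Gloter and Jacod (2001) proved local asymptotic normality, Rei\ss{} (2011) proved equivalence with a Gaussian shift, and Bibinger and Madensoy (2017) studied changes of volatility. In our setting these three results concern $D$ alone. Duval and Hoffmann (2011) and Duval (2014) described the loss of information for coarsely sampled compound Poisson processes. Carpentier {\it et al.} (2021) showed that the third and fourth cumulants decide when the small jumps of a L\'evy process can be told from a Brownian motion. The role of the fourth cumulant below is analogous, but those papers deal with independent increments observed without error. To our knowledge, neither the optimal rate nor an efficiency bound was known for the present problem.

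In this paper the positions carry Gaussian errors of variance $\sigma^2\ge0$. We show that mesh and noise act through one time scale,
$$\ell=\bigl(\Delta^2+4\sigma^2\Delta/D\bigr)^{1/2}.$$
For every sampling scheme, a change of $\lambda$ by a fixed factor can be dated with an error of order
$$R=\lambda^{-1}(1+\lambda\ell)^3,$$
and in the worst case no better (Theorem \ref{rate}). Its relative position in a record of length $T=n\Delta$ can be estimated consistently if and only if $T/R\to\infty$. For exact data this means $\lambda T\to\infty$ and $n/(\lambda\Delta)^2\to\infty$.

When $\lambda\ell\to\infty$ we also find the exact constants. Theorem \ref{lan} expands the true likelihood ratio. With $r=\Delta/\ell$ and $D$ unknown, the information on $1/\lambda$ per unit time is $J/\ell^3$, where
\begin{equation}\label{J}
J=J_2+J_4,\qquad J_2=\frac{r}{2(1+r)^2(1+r^2)},\qquad
J_4=\frac{3(1+6r^2+r^4)}{32(1+r^2)}.
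\end{equation}
The two terms come from statistics of order two and four. The share $J_2/J$ available to covariance methods is $1/7$ for exact data, is always below $2/5$, and tends to zero when the noise dominates. Least squares applied to the right statistics has the limit law of the maximizer of the limiting likelihood, and a weighted mean built from the same criterion is asymptotically minimax (Theorem \ref{limit}). For bounded $\lambda\ell$ we obtain the rate only.

The likelihood is that of a nonlinear filtering problem, and it has to be controlled over periods so long that the data are far from Gaussian. We do this through the Segal--Bargmann transform, which turns the density of a long block of data into the solution of a two-dimensional linear differential equation driven by a complex Gaussian field.

Section \ref{sec:model} introduces the observations and the estimators. The likelihood ratio is studied in Section \ref{sec:lan}. Section \ref{sec:rate} gives the optimal rate, and Section \ref{sec:dist} the limit laws and the efficiency bounds. Section \ref{sec:appl} translates the results into sample sizes.

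\section{Observation scheme and least squares estimators}\label{sec:model}

In \eqref{tel} we allow $v$ and $\lambda$ to be positive step functions of time, and we take $S(0)$ uniform on $\{-1,1\}$. We observe
$$Y_i=X(t_i)+\sigma e_i,\qquad t_i=i\Delta,\quad i=0,\dots,n,\quad T=n\Delta .$$
The $e_i$ are independent standard Gaussian variables, independent of $X$, and $\sigma\ge0$ is known. All quantities may depend on $n$. We use the parameter
$$\vt=(D,h)=(v^2/\lambda,\,1/\lambda),$$
and write $P_\vt$ for the law of the observations. A constant value $(D,0)$ stands for Brownian motion with diffusivity $D$. In the change point model $\vt(t)=\vt_1$ for $t\le\theta$ and $\vt(t)=\vt_2$ for $t>\theta$. Throughout, $K\ge2$ and $\tau_0\in(0,1/4)$ are arbitrary fixed numbers, and $C,c$ are positive constants depending only on them.

Choose a reference diffusivity $D_0$ and put $\ell=(\Delta^2+4\sigma^2\Delta/D_0)^{1/2}$. Unless we say otherwise, \emph{time is measured in units of $\ell$ and length in units of $\sqrt{D_0\ell}$}. Then
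$$D_0=1,\qquad \Delta=r\in(0,1],\qquad \Delta^2+4\sigma^2\Delta=1 .$$
Put $\rho=(1-r)/(1+r)$. Note that $\rho\le e^{-2\Delta}$ and $\sigma^2(1-\rho)^2=\Delta\rho$.

Let $\eta_i=Y_i-Y_{i-1}$. Let $\xi_1,\dots,\xi_n$ solve the tridiagonal system
\begin{equation}\label{xi}
\Delta\xi_i-\sigma^2(\xi_{i+1}-2\xi_i+\xi_{i-1})=\eta_i,\qquad \xi_0=\xi_{n+1}=0 .
\end{equation}
These are the velocities of the Kalman smoother for the reference Brownian motion. The statistics that will turn out to be optimal are
\begin{equation}\label{Gamma}
\Gamma_i=\begin{pmatrix}\frac\Delta2(\xi_i^2-1)\\[4pt]
-\frac18\bigl\{(\xi_{i+1}-\xi_i)^2-2(1-\rho)\bigr\}-\frac\Delta8(\xi_i^4-6\xi_i^2+3)\end{pmatrix}.
\end{equation}
The information matrix will be
\begin{equation}\label{I}
I=\begin{pmatrix}\frac{1+r^2}4&-\frac r4\\[4pt]-\frac r4&\frac{r(2+r)}{4(1+r)^2}+J_4\end{pmatrix},
\qquad a^\top Ia=\frac{1+r^2}{4}\Bigl(a_1-\frac{ra_2}{1+r^2}\Bigr)^2+Ja_2^2 .
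\end{equation}
Its eigenvalues are bounded away from zero and infinity.

Given vectors $Z_1,\dots,Z_n$, let $G$ be the piecewise linear function with $G(t_k)=\sum_{i\le k}Z_i$, and put
$$\mathcal V(t)=\frac{T}{t(T-t)}\Bigl|G(t)-\frac tTG(T)\Bigr|^2 .$$
At $t=t_k$ this is proportional to the drop in the residual sum of squares when the mean of the $Z_i$ is allowed to change at $k$. Our estimators are
\begin{equation}\label{est}
\hat\theta=\arg\max_t\mathcal V(t),\qquad
\tilde\theta=\frac{\int t\,e^{\mathcal V(t)/2}\,\de t}{\int e^{\mathcal V(t)/2}\,\de t},
\end{equation}
where $t$ ranges over $[\tau_0T,(1-\tau_0)T]$.

We now collect the moment bounds. Let $\phi=x+iy$ be a complex step function and $p\in\{0,1\}$. By the Markov property, the functions
$u_q(t)=E[S(0)^pS(t)^q\exp\int_0^t\phi\,\de X]$, $q=0,1$, solve
\begin{equation}\label{ode}
u_0'=v\phi u_1,\qquad u_1'=v\phi u_0-2\lambda u_1,\qquad u_q(0)=\mathbf 1_{\{p=q\}} .
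\end{equation}
Hence
\begin{equation}\label{energy}
(|u|^2)'=4vx\,{\rm Re}(\bar u_0u_1)-4\lambda|u_1|^2\le Dx^2|u_0|^2 .
\end{equation}
In particular, for real $f$,
\begin{equation}\label{subg}
E\exp\int f\,\de X\le\exp\Bigl(\frac12\int Df^2\Bigr).
\end{equation}

Extend $X$ and the errors to the whole line, with constant parameters on each side of $[0,T]$. Group the sampling intervals into consecutive \emph{cells} of $m=\lfloor1/\Delta\rfloor$ intervals. A cell has length in $(1/2,1]$, and
\begin{equation}\label{m2}
\sigma^2\Delta\ge3/16\quad\text{if } m\ge2 .
\end{equation}
We say that a linear statistic $\sum_jf_j\{X(t_j)-X(t_{j-1})\}+\sum_jg_je_j$ has \emph{size $w$ at cell $k$} if, for every cell $l$,
$$\max_{j\in l}|f_j|+\Bigl(\sum_{j\in l}g_j^2\Bigr)^{1/2}\le w\,e^{-|k-l|/2}.$$

On the whole line \eqref{xi} is solved by $\xi_i^\circ=\sum_j\rho^{|i-j|}\eta_j$. Its coefficients are $f_j=\rho^{|i-j|}$ and $g_j=\sigma(f_j-f_{j+1})$, and they decay like $e^{-|k-l|}$ from cell to cell. So, at the cell of $i$, the statistic $\xi_i^\circ$ has size $C$ and $\xi^\circ_{i+1}-\xi_i^\circ$ has size $C\sqrt\Delta$.

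On an interval of length at least one, with zero or reflecting boundary conditions, the Green function of \eqref{xi} is $\rho^{|i-j|}+\sum\pm\rho^{|i^*-j|}$, the sum being over the mirror images $i^*$ of $i$. Here $|i^*-j|$ is at least $|i-j|$, and at least the distance from $i$ to the boundary. Therefore, if $i$ is $d$ cells away from the boundary,
\begin{equation}\label{images}
\begin{gathered}
\xi_i-\xi_i^\circ\ \text{ has size }\ Ce^{-d/2},\\
(\xi_{i+1}-\xi_i)-(\xi^\circ_{i+1}-\xi^\circ_i)\ \text{ has size }\ C\sqrt\Delta\,e^{-d/2}.
\end{gathered}
\end{equation}

\begin{lemma}\label{mom}
Suppose that $D(t)\le C$, $h(t)\le1$ and $T\ge1$.

(i) For finitely many $k$, let $W_k$ be a sum of products of at most four linear statistics. Let $w_k$ be the sum of the corresponding products of their sizes at cell $k$. Then $\|W_k\|_4\le Cw_k$ and
$\|\sum_k(W_k-EW_k)\|_4\le C(\sum_kw_k^2)^{1/2}$.

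(ii) In the change point model, let $Z_i$ be a linear combination of $\Delta$, $\Delta\xi_i^2$, $\Delta\xi_i^4$ and $(\xi_{i+1}-\xi_i)^2$, with bounded vector coefficients not depending on $i$. Let $\mu_j$ be the mean of $Z_i/\Delta$ when $\xi$ is replaced by $\xi^\circ$ and $\vt\equiv\vt_j$. Put $\nu=\mu_2-\mu_1$. Then
\begin{equation}\label{decomp}
\begin{gathered}
G(t)=\mu_1t+\nu(t-\theta)_++\NN(t),\\
\Bigl\|\sup_{s\le t\le s+u}|\NN(t)-\NN(s)|\Bigr\|_4\le C(1+\sqrt u).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
(i) The first bound follows from \eqref{subg} and H\"older's inequality. For the second we use the coupling method of Wu (2005). Construct $S$ by drawing a new fair sign at each point of a Poisson process of rate $2\lambda(t)$. The points, signs and errors of different cells are independent. Replace those of cell $l$ by an independent copy, and consider a linear statistic of size $w$ at cell $k$.

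By \eqref{subg}, its part in cell $l$ changes by at most $Cwe^{-|k-l|/2}$ in $L^{16}$. After the end $b$ of that cell, $S$ changes only until the next Poisson point. Put $\Lambda(t)=\int_b^t\lambda\ge t-b$. As $v\le C\lambda$, the later part changes in $L^{16}$ by at most
$$2\int_b^\infty v|f|e^{-\Lambda/8}\,\de t\le C\sup_{t\ge b}|f(t)|e^{-\Lambda(t)/16}\le Cwe^{-c|k-l|}.$$
For Brownian motion this second contribution is absent.

Let $\Pi_l$ be the conditional expectation given the cells up to $l$, minus that given the cells up to $l-1$. It follows that $\|\Pi_lW_k\|_4\le Cw_ke^{-c|k-l|}$. For fixed $j$ the variables $\Pi_{k+j}W_k$ are martingale differences in $k$. We apply Burkholder's inequality and sum over $j$.

(ii) By (i), the centred sum of the $Z_i$ over $q$ consecutive cells has $L^4$ norm at most $C\sqrt q$. The inequality of M\'oricz (1976) gives the same bound for the maximal partial sum over whole cells. Incomplete cells add at most $Cq^{1/4}$.

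It remains to consider the means. Let $i$ be $d$ cells away from $\{0,\theta,T\}$. Delete from $\xi_i^\circ$ the coefficients outside the segment $[0,\theta]$ or $[\theta,T]$ that contains $t_i$. The result has the same law as under the constant parameter. It differs from $\xi_i$ and from $\xi_i^\circ$ by statistics with the sizes in \eqref{images}. So the mean of a cell sum is altered by at most $Ce^{-d/2}$, and $E\NN(t)$ is bounded.
\end{proof}

Let $W$ be a standard two-sided Brownian motion, and set
$$\hat u=\arg\max_u\Bigl\{W(u)-\frac{|u|}2\Bigr\},\qquad
\tilde u=\frac{\int ue^{W(u)-|u|/2}\,\de u}{\int e^{W(u)-|u|/2}\,\de u}.$$
The next lemma is a version of the argument of Bai (1994).

\begin{lemma}\label{ls}
Suppose that \eqref{decomp} holds, that $|\nu|\le C$ and $|\nu|^2T\to\infty$, and that $\theta/T$ stays in a compact subset of $(\tau_0,1-\tau_0)$. Then $\hat\theta-\theta=O_p(|\nu|^{-2})$. If in addition the finite-dimensional laws of
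$$W_n(u)=-\nu^\top\{\NN(\theta+u/|\nu|^2)-\NN(\theta)\}$$
converge to those of $W$, then $|\nu|^2(\hat\theta-\theta)\stackrel d\to\hat u$ and $|\nu|^2(\tilde\theta-\theta)\stackrel d\to\tilde u$.
\end{lemma}

\begin{proof}
Write $s=t-\theta$, $u=|\nu|^2s$, $\NN_s=\NN(t)-\NN(\theta)$ and $\NN^*=\sup|\NN|/T$. Let $b(t)=(T-\theta)/(T-t)$ for $t\le\theta$ and $b(t)=\theta/t$ otherwise. Then $\tau_0\le b\le1$ and $b(t)=1+O(|s|/T)$. Expanding the square in $\mathcal V$ gives
$$\mathcal V(t)-\mathcal V(\theta)=b(t)\{2W_n(u)-|u|\}+O\bigl(|\nu||s|\NN^*+|s|\NN^{*2}+|\NN_s|\NN^*\bigr).$$
By \eqref{decomp}, $\NN^*=O_p(T^{-1/2})=o_p(|\nu|)$. Applying \eqref{decomp} on dyadic ranges of $u$ gives $\sup_u|\nu||\NN_s|/(1+|u|)^{3/4}=O_p(1)$. Hence the remainder is $o_p(1)(1+|u|)$, and
$$\mathcal V(t)-\mathcal V(\theta)\le-c|u|+O_p(1)$$
uniformly in $t$, with probability tending to one. This proves the first claim.

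The fourth moment bound in \eqref{decomp} makes $W_n$ tight on compact sets when $\nu\to0$, which is the only case in which we use the second claim, and we assume it here. Then $\mathcal V(t)-\mathcal V(\theta)$ converges in law to $2W(u)-|u|$, locally uniformly in $u$. The last display controls large $|u|$ for both estimators, and the continuous mapping theorem applies.
\end{proof}

\section{Expansion of the likelihood ratio}\label{sec:lan}

Let $\eps=\eps_n\to0$ and
$$\Theta=[1-\eps,1+\eps]\times[\eps^K,\eps].$$
Since $K$ is arbitrary, this says that $\lambda\ell\to\infty$ and that $D/D_0\to1$ at least as fast as some power of $1/(\lambda\ell)$. We call $a:[0,T]\to\mathbb R^2$ a \emph{perturbation} if it is a step function with at most $K$ jumps, vanishes outside an interval of length $\eps^{-K}$, and satisfies $|a|\le K\eps$ and $\int|a|^2\le K$. Put
$$M(a)=\sum_{i=1}^na(t_i)^\top(\Gamma_i-E_\vt\Gamma_i),\qquad s_n^2=\int_0^Ta^\top Ia\,\de t .$$

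\begin{theorem}\label{lan}
Let $T\ge1$, let $\vt$ be a step function with values in $\Theta$ and at most $K$ jumps, and let $a$ be a perturbation with $s_n^2\to s^2$. Then $M(a)\stackrel d\to N(0,s^2)$ under $P_\vt$. If $\vt'=\vt+a$ also takes values in $\Theta$, then under $P_\vt$
\begin{equation}\label{eq:lan}
\log\frac{\de P_{\vt'}}{\de P_\vt}=M(a)-\frac{s_n^2}2+o_p(1).
\end{equation}
If $T\le\eps^{-K}$, each of $\vt,\vt'$ may also be a constant $(D,0)$ with $|D-1|\le\eps$. No further condition is placed on $\Delta$ and $\sigma$.
\end{theorem}

\begin{proof}
We call a quantity \emph{negligible} if it is $O(\eps^j)$ for every $j$. We use Wick products and Gaussian hypercontractivity as in Janson (1997).

\medskip\noindent{\it Step 1: blocks.}
Group the cells into blocks of $N$ sampling intervals, with length $L=N\Delta\sim\eps^{-1/100}$. Put $a=0$ beyond $T$. The \emph{window} is the union of the blocks that meet the interval carrying $a$. Following an idea of Gloter and Jacod (2001), we reveal the exact positions at the ends of these blocks. Let $z^{(k)}\in\mathbb R^N$ be the increments in the $k$th block of the window, with the errors at its two ends removed. Let $\mathcal D$ consist of all the $z^{(k)}$ and of the values of $S$ at the two ends of the window. By the Markov property, the conditional law of $Y$ given $\mathcal D$ is the same under $\vt$ and $\vt'$.

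For the reference Brownian motion a block vector $z$ has law $Q=N(0,\Sigma)$, where
$$\Sigma=\Delta\,{\rm Id}+\sigma^2\nabla^\top\nabla,\qquad (\nabla\phi)_i=\phi_{i+1}-\phi_i,\quad 0<i<N .$$
The vector $\tilde\xi=\Sigma^{-1}z$ solves \eqref{xi} on the block with reflecting boundary conditions. It satisfies \eqref{images}, because under reflection the image sum gives the two end errors the coefficient zero. With Wick products relative to $Q$, define
$$\Xi(z)=\Bigl(\frac\Delta2\sum_i{:}\tilde\xi_i^2{:}\,,\ -\frac18\sum_i{:}(\nabla\tilde\xi)_i^2{:}-\frac\Delta8\sum_i{:}\tilde\xi_i^4{:}\Bigr)^{\!\top}.$$
Under $Q$ the covariance of $\tilde\xi$ is $\Sigma^{-1}$, that is, $\rho^{|i-j|}$ plus image terms. Summing geometric series over $j\in\mathbb Z$ gives
\begin{equation}\label{sums}
\begin{gathered}
\Delta\sum\rho^{2|j|}=\frac{1+r^2}2,\qquad \Delta\sum\rho^{4|j|}=\frac{1+6r^2+r^4}{4(1+r^2)},\\
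\sum(\rho^{|j+1|}-\rho^{|j|})^2=2r,\qquad
\sum(\rho^{|j+1|}-2\rho^{|j|}+\rho^{|j-1|})^2=\frac{8r^2(2+r)}{(1+r)^2}.
\end{gathered}
\end{equation}
By Wick's formula, therefore,
\begin{equation}\label{covXi}
E_Q\,\Xi=0,\qquad E_Q\,\Xi\Xi^\top=L\,(I+o(1)).
\end{equation}

Call a block \emph{regular} if it lies in $[0,T]$, is not the first in the window, and $\vt$ and $a$ are constant on its union with the previous block. Only a bounded number of blocks are not regular. On a regular block, where $a=a_k$, put $\chi_k=a_k^\top\Xi(z^{(k)})$. On the others put $\chi_k=0$. By \eqref{images} and Lemma \ref{mom}(i),
\begin{equation}\label{Mchi}
E\Bigl|M(a)-\sum_k(\chi_k-E\chi_k)\Bigr|^2\le C\sum_{k\text{ regular}}|a_k|^2+C\eps^2L\le C/L .
\end{equation}
The $\chi_k$ are independent. Indeed $\Xi$ is even, so the law of $\chi_k$ given the past does not depend on the direction at the start of the block.

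\medskip\noindent{\it Step 2: smoothing.}
Let $\gamma=\eps^{2K}$, and let $B$ be an independent Brownian motion started at the beginning of the window. We claim that replacing $X$ by $X+\gamma B$ changes the law of $\mathcal D$ by $o(1)$ in total variation.

In each cell fix an interval $[b,b+c]$ on which the parameters are constant. Outside an event of negligible probability, each of these intervals contains at least two switches. Let $s_1<s_2$ be the first two. Given $B$, the initial direction and all other switches, the times $s_1$ are independent and uniform on $(b,s_2)$. Moving $s_1$ by $s$ moves the path after $s_2$ by $\pm2vs$. We choose $s$ so that this equals the increment of $\gamma B$ over the cell. The expected cost in total variation is at most $E|s|\cdot\lambda\le C\gamma\eps^{-K/2}$ per cell, since a Gamma$(2,\lambda)$ variable has inverse moment $\lambda$. There are $O(\eps^{-K})$ cells.

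We thus obtain a copy $X^*$ of $X$ with the following properties, with probability tending to one. At all cell ends it has the direction of $X$ and the position of $X+\gamma B$. Inside a cell it differs from $X+\gamma B$ by at most twice the oscillation of $\gamma B$ there. If $m=1$, nothing is observed inside cells. If $m\ge2$, the Gaussian errors absorb the difference at an expected cost $C\gamma(\eps^{-K}m/\sigma^2)^{1/2}$, which tends to zero by \eqref{m2}. The claim follows.

Until the end of Step 7 we work with the smoothed law of $\mathcal D$, followed by the unchanged conditional law of $Y$. The $\chi_k$ remain independent. Each $E\chi_k$ changes by at most $C\gamma L$, so the difference in \eqref{Mchi} still tends to zero in probability.

\medskip\noindent{\it Step 3: the transform.}
Let $\mu$ be the measure on $\mathbb C^N$ with density $\pi^{-N}\det\Sigma\,\exp(-\bar\phi^\top\Sigma\phi)$. By the theorem of Bargmann (1961), the map
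$$f\mapsto\int\exp\bigl(\phi^\top z-\tfrac12\phi^\top\Sigma\phi\bigr)f(z)\,Q(\de z)$$
is an isometry of $L^2(Q)$ onto the entire functions in $L^2(\mu)$. It sends a Wick product of the $\tilde\xi_i$ to the ordinary product of the $\phi_i$. (The equivalent Hermite expansion is a known tool for $\chi^2$ distances to the normal law; see Bobkov {\it et al.}, 2019.) We view $\phi$ as a step function on the block $[0,L]$. The transform of $\Xi$ is $(A,-(B_2+B_4)/8)^\top$, where
$$A=\frac12\int\phi^2,\qquad B_2=\sum_i(\nabla\phi)_i^2,\qquad B_4=\int\phi^4 .$$
These three polynomials have norm $O(\sqrt L)$.

For $p,q\in\{0,1\}$ consider the signed measure $E[S(0)^pS(L)^q;\,z\in\cdot\,]$. Its transform is
$$U_{pq}(\phi)=e^{-(1-\gamma^2)A}\,u_q(L),$$
with $u$ as in \eqref{ode}. We shall see that $U_{pq}\in L^2(\mu)$. By uniqueness of Laplace transforms, the measure then has a density $F_{pq}\in L^2(Q)$ with the same norm. We write $U$ and $F$ for the $2\times2$ matrices.

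Let $\GG$ be the set of $\phi\in\mathbb C^N$ such that
\begin{equation}\label{G}
\max_i|\phi_i|\le4L,\qquad|\phi_i-\phi_j|\le L|t_i-t_j|^{1/3}\quad\text{whenever }|i-j|<m .
\end{equation}
It is the unit ball of a norm $\|\cdot\|_\GG$.

\medskip\noindent{\it Step 4: $\int_{\GG^c}|U_{pq}|^2\de\mu$ is negligible.}
Define $\mu_\gamma$ like $\mu$, but with the matrix $\Sigma_\gamma=\gamma^2\Delta\,{\rm Id}+\sigma^2\nabla^\top\nabla$. With $\phi=x+iy$ and $H(t)=|u(t)|^2\exp(-\frac32\int_0^tx^2)$,
\begin{equation}\label{tilt}
|U_{pq}|^2\de\mu=\frac{\det\Sigma}{\det\Sigma_\gamma}e^{-2(1-\gamma^2)\int x^2}|u_q(L)|^2\de\mu_\gamma
\le\frac{\det\Sigma}{\det\Sigma_\gamma}H(L)\,\de\mu_\gamma .
\end{equation}
The eigenvalues of $\nabla^\top\nabla$ are $4\sin^2(\pi j/2N)$, $0\le j<N$. Each contributes a factor at most $\gamma^{-2}$ to the ratio of determinants. If $m=1$, there are at most $2L$ factors. If $m\ge2$, the factor with index $j\ge1$ is at most $1+4L^2/(3j^2)$ by \eqref{m2}. In both cases the ratio is at most $e^{CL\log L}$. It is therefore enough to prove that $\int_{\GG^c}H(L)\de\mu_\gamma\le Ce^{-cL^2}$. By \eqref{energy}, $H$ is nonincreasing and $H\le1$.

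The second condition in \eqref{G} is void if $m=1$. If $m\ge2$, the covariance of $\nabla\phi$ under $\mu_\gamma$ is at most $\sigma^{-2}{\rm Id}\le\frac{16}3\Delta\,{\rm Id}$. Anderson's inequality then allows comparison with a sampled complex Brownian motion, whose H\"older norm on a bounded interval has Gaussian tails. So the condition fails with $\mu_\gamma$-probability at most $CLe^{-cL^2}$.

Suppose that the second condition holds and the first fails. Then there is a value $\phi_*$ with $b=|\phi_*|>4L$ such that $|\phi-\phi_*|\le b/4$ on a whole cell. Take a subinterval of this cell, of length $c$, on which the parameters are constant. If $|{\rm Re}\,\phi_*|\ge b/2$, then $|x|\ge L$ there, and \eqref{energy} gives $H(L)\le e^{-cL^2}$.

Otherwise we may assume, by conjugation, that $b/2\le y\le2b$ there. We use a modified energy, as in the theory of hypocoercivity (Dolbeault {\it et al.}, 2015):
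$$\mathcal E=|u|^2-\beta\,{\rm Im}(\bar u_0u_1),\qquad\beta=\frac18\min\Bigl(\frac{vb}\lambda,\frac\lambda{vb}\Bigr).$$
It lies between $\frac{15}{16}|u|^2$ and $\frac{17}{16}|u|^2$. By \eqref{ode},
$${\rm Im}(\bar u_0u_1)'=vy(|u_0|^2-|u_1|^2)-2\lambda\,{\rm Im}(\bar u_0u_1).$$
We combine this with the identity in \eqref{energy} and with
$$4v|xu_0u_1|\le\tfrac43Dx^2|u_0|^2+3\lambda|u_1|^2,\qquad
2\beta\lambda|u_0u_1|\le2\beta^2\lambda|u_0|^2+\tfrac\lambda2|u_1|^2 .$$
Since $\lambda\ge1/\eps\ge L^2$, the result is
\begin{align*}
\mathcal E'&\le\tfrac43Dx^2|u_0|^2-\beta(vy-2\beta\lambda)|u_0|^2-(\tfrac\lambda2-\beta vy)|u_1|^2\\
&\le\bigl\{\tfrac43Dx^2-\tfrac1{32}\min(Db^2,\lambda)\bigr\}|u|^2\le(\tfrac32x^2-cL^2)\,\mathcal E .
\end{align*}
Again $H(L)\le Ce^{-cL^2}$, and the claim is proved.

For $|d|\le1/2$, the function $e^{dA}$ satisfies the inequality \eqref{tilt} with $\exp(-\frac14\int|\phi|^2)$ in place of $H(L)$. So its norm on $\GG^c$ is negligible too. Taking $d=0$ shows that $\mu(\GG^c)$ is negligible. By hypercontractivity, so are the norms of $A,B_2,B_4$ on $\GG^c$.

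\medskip\noindent{\it Step 5: expansion on $\GG$.}
Let $\phi$ belong to the larger set $L\GG$. Consider a subinterval of the block on which the parameters are constant. Call it $[0,s]$, and put $\phi=0$ outside it. Write its matrix as $U=e^{(D-1+\gamma^2)A}V$, so that $V_{pq}=e^{-DA}u_q(s)$. In order to use Cauchy's estimates we allow complex parameters, with $|D-1|\le1/2$, $0<|h|\le2\eps$ and $|\arg h|\le\pi/6$.

Let $\psi=\sqrt D\phi$ and $k(t)=2\lambda e^{-2\lambda t}\mathbf 1_{\{t>0\}}$, so that $\int k=1$ and $\int|k|\le2$. For $p=0$, the function $w=2\sqrt\lambda\,u_1/u_0$ solves the Riccati equation $w'=2\lambda(\psi-w)-\psi w^2/2$ with $w(0)=0$. Therefore
$$w=k*\psi-\frac h4\,k*(\psi w^2),\qquad\log V_{00}=\frac12\int\psi(w-\psi),\qquad V_{01}=\frac{\sqrt h}2\,w(s)V_{00}.$$
As $|\psi|\le5L^2$ and $|h|L^4\to0$, a continuity argument shows that $w$ exists on $[0,s]$ and that $|w|\le15L^2$. Thus $w=k*\psi+O(|h|L^6)$.

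From \eqref{G} we get $\int|\phi(t)-\phi(t-b)|\de t\le CL^3b^{1/3}$ for all $b>0$. (For $b<\Delta$, the integrand vanishes outside a set of measure $O(Nb)$.) Hence $\int|k*\phi-\phi|\le CL^3|h|^{1/3}$, and the same holds for the reflected kernel. Substituting, and using $L^{13}|h|^{1/3}\to0$, we find
\begin{equation}\label{logV}
\log V_{00}=Dq_h-\frac{hD^2}8B_4+O(|h|),\qquad q_h=\frac12\int\phi\,(k*\phi-\phi)=O(\eps^{1/4}).
\end{equation}
The matrix of the system \eqref{ode} is symmetric, so $V_{10}$ is obtained from $V_{01}$ by reversing time. Finally $V_{11}=(V_{01}V_{10}+\det V)/V_{00}$, and $|\det V|=|e^{-2\lambda s-2DA}|\le e^{-s/|h|}$.

For parameters in $\Theta$ the matrix of a subinterval is thus ${\rm diag}(1,\det V)+O(\eps^{1/4})$. The matrix of a block is a product of boundedly many of these, one of which has $s\ge cL$. So for every block
\begin{equation}\label{crude}
U={\rm diag}(1,0)+O(\eps^{1/4})\quad\text{on }L\GG .
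\end{equation}

Now let the parameters be constant on the whole block, and let $\|\cdot\|$ be the norm of $L^2(\GG,\mu)$. Put $\phi_0=\phi_{N+1}=0$. Two integrations by parts give
$$q_h=-\frac h8\sum_{i,j=0}^Ne^{-2\lambda|t_i-t_j|}(\phi_{i+1}-\phi_i)(\phi_{j+1}-\phi_j).$$
Under $\mu$ each $\phi_i$ has bounded variance, and $\nabla\phi$ has covariance
$$\nabla\Sigma^{-1}\nabla^\top\le\frac{4}{\Delta+4\sigma^2}\,{\rm Id}=4\Delta\,{\rm Id}.$$
Also $\sum_{j\ge1}|e^{-4\lambda t_j}|\le C|h|/\Delta$. In the double sum, the terms with $0<i\ne j<N$ therefore have total squared norm at most $C\Delta^2N|h|/\Delta=CL|h|$. The terms with an index equal to $0$ or $N$ have total norm at most $C$. Hence $\|q_h+hB_2/8\|\le C|h|$.

In \eqref{logV} we now know that $\log V_{00}$ is $O(\eps^{1/4})$ pointwise and $O(|h|\sqrt L)$ in norm. Moreover $\|w(L)\|\le C$. Consequently
$$\Bigl\|V_{00}-1+\frac h8(DB_2+D^2B_4)\Bigr\|\le C|h|,\qquad\|V_{pq}\|\le C|h|^{1/2}\quad(p+q>0).$$
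Apply Cauchy's estimates on discs of radius $1/4$ in $D$ and $h/2$ in $h$. As $|A|\le8L^3$ on $\GG$, we obtain for $(D,h)\in\Theta$ and $p+q>0$
$$\|\partial_DU_{00}-A\|+\Bigl\|\partial_hU_{00}+\frac{B_2+B_4}8\Bigr\|+\|\partial_DU_{pq}\|+\sqrt h\,\|\partial_hU_{pq}\|\le C .$$

We integrate these bounds from $\vt$ to $\vt'$, add Step 4, and invert the transform. Let primes refer to $\vt'$, and put $\delta=|\vt'-\vt|+\eps^K$ and $\bar h=\max(h,h')$. In $L^2(Q)$, for every block,
\begin{equation}\label{b1}
\|F-{\rm diag}(1,0)\|_2+\|F'-{\rm diag}(1,0)\|_2\le C\eps^{1/4},\qquad\|\Xi\|_2\le C\sqrt L .
\end{equation}
For blocks on which $\vt$ and $\vt'$ are constant, and $p+q>0$,
\begin{equation}\label{b2}
\begin{gathered}
\|F'_{00}-F_{00}-(\vt'-\vt)^\top\Xi\|_2\le C\delta,\\
\|F_{pq}\|_2+\|F'_{pq}\|_2\le C\bar h^{1/2},\qquad\|F'_{pq}-F_{pq}\|_2\le C\delta\bar h^{-1/2}.
\end{gathered}
\end{equation}
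The block density $F^D$ of Brownian motion with diffusivity $D$ has transform $e^{(D-1)A}$. For a constant parameter $(D,h)\in\Theta$ the same estimates give
\begin{equation}\label{b3}
\|F_{00}-F^D\|_2+\|F_{10}\|_2\le C\sqrt h .
\end{equation}

\medskip\noindent{\it Step 6: pointwise bounds.}
By \eqref{crude} and Cauchy's estimate, the homogeneous part of $U_{pq}$ of degree $j$ is bounded by $2L^{-j}\|\phi\|_\GG^j$. Since $\mu(\GG^c)$ is negligible, Fernique's inequality shows that $\|\phi\|_\GG$ has bounded moments. With Step 4, it follows that for each fixed $d$ the density $F_{pq}$ is within $O(L^{-d})$ of a polynomial of degree $d$ in $L^2(Q)$.

Let $f$ be any function whose norm is estimated in \eqref{b1} or \eqref{b2}, and let $\omega\ge\eps^K$ be its bound. For large $d$, $f$ is a polynomial of degree $d$ and norm at most $2\omega$, plus a remainder of norm $O(L^{-d})$. Hypercontractivity and Markov's inequality give, for every $j$,
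$$Q(|f|>L^{1/8}\omega)=O(L^{-j/8})+O(L^{-2d}\eps^{-2K}).$$
As $d$ and $j$ are arbitrary, this is negligible.

Call $z^{(k)}$ \emph{good} if those bounds in \eqref{b1} and \eqref{b2} that apply to its block hold at that point, with the extra factor $L^{1/8}$. The other values form a set of negligible $Q$-measure.

\medskip\noindent{\it Step 7: the filter.}
Let $\pi_0=\pm1$ be the direction at the start of the window. Let $\pi_k\in[-1,1]$ be the conditional mean of the direction at the end of block $k$, given $\pi_0,z^{(1)},\dots,z^{(k)}$. Let $g_k$ be the conditional density of $z^{(k)}$ with respect to $Q$. Bayes' formula gives
$$g_k=F_{00}+\pi_{k-1}F_{10},\qquad\pi_k=\frac{F_{01}+\pi_{k-1}F_{11}}{g_k},$$
where $F$ is the matrix of block $k$ evaluated at $z^{(k)}$. The likelihood ratio of $\mathcal D$ is $\prod_k(1+\zeta_k)$, with $\zeta_k=g_k'/g_k-1$, times a factor $(1\pm\pi')/(1\pm\pi)$ for the final direction.

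The densities $g_k,g_k'$ are bounded in $L^2(Q)$. So under either of them the block fails to be good with negligible probability. Let $\Omega_k$ be the event that the first $k$ blocks are good. All these events occur with probability tending to one. On $\Omega_k$ the quantities $g_k-1$, $g_k'-1$, $\pi_k$ and $\pi_k'$ are $O(\eps^{1/5})$. In particular, the final factor tends to one.

On a good block with constant parameters, the recursion gives
$$|\pi_k'|\le CL^{1/8}\bar h^{1/2},\qquad
|\pi_k'-\pi_k|\le CL^{1/8}\delta\bar h^{-1/2}+\tfrac12|\pi'_{k-1}-\pi_{k-1}| .$$
Let $k$ be the $j$th block in a run of consecutive regular blocks. We iterate the second inequality and insert both in
$$g_k'-g_k=(F_{00}'-F_{00})+\pi_{k-1}'(F_{10}'-F_{10})+(\pi_{k-1}'-\pi_{k-1})F_{10}.$$
Since $|\chi_k|\le CL^{5/8}\delta$ and $g_k=1+O(\eps^{1/5})$, we obtain
$$|\zeta_k-\chi_k|\le CL^{1/4}\delta+C2^{-j}\eps^{1/5}\quad\text{on }\Omega_k .$$
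On the remaining blocks $|\zeta_k-\chi_k|\le C\eps^{1/5}$ on $\Omega_k$. The sum of $\delta^2$ over the regular blocks is at most $C/L$. Hence the variables $d_k=(\zeta_k-\chi_k)\mathbf 1_{\Omega_k}$ satisfy $\sum_k\|d_k\|_\infty^2\to0$.

Given the past, $\zeta_k$ has mean zero and $\chi_k$ has mean $E\chi_k$. So on $\Omega_{k-1}$ the conditional mean of $d_k$ is $-E\chi_k$, up to a negligible term. The martingale obtained by centring the $d_k$ tends to zero in $L^2$. Therefore
$$\sum_k\zeta_k=\sum_k(\chi_k-E\chi_k)+o_p(1).$$
The density of $z^{(k)}$ is $F_{00}$. By \eqref{covXi}, \eqref{b1} and hypercontractivity, on regular blocks both $E\chi_k^2$ and ${\rm Var}\,\chi_k$ equal $La_k^\top Ia_k(1+o(1))$, and $\sum_kE\chi_k^4\le CL^2\sum_k|a_k|^4\to0$. Lyapunov's theorem gives $\sum(\chi_k-E\chi_k)\stackrel d\to N(0,s^2)$. This argument does not involve $\vt'$, and with \eqref{Mchi} it proves the first claim. It also gives $\sum\chi_k^2\to s^2$, and hence $\sum\zeta_k^2\to s^2$, in probability. Expanding $\log(1+\zeta_k)$ proves \eqref{eq:lan} for the smoothed laws $\tilde P,\tilde P'$ of $(\mathcal D,Y)$.

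\medskip\noindent{\it Step 8: return to the observations.}
The ratio $\de\tilde P'/\de\tilde P$ is uniformly integrable, because its limit in law has mean one. Let $\mathcal L=\min\{\exp(M(a)-s_n^2/2),c_n\}$, where $c_n\to\infty$ slowly enough. Then $\tilde P'-\mathcal L\tilde P\to0$ in total variation. By Step 2 the same holds for the unsmoothed laws. Since $\mathcal L$ is a function of $Y$, we get $P_{\vt'}-\mathcal LP_\vt\to0$ in total variation, and \eqref{eq:lan} follows.

Finally let $T\le\eps^{-K}$. Replace a value $(D,0)$ by $(D,\eps^{4K})$, and apply the above with $4K$ in place of $K$ and a window covering $[0,T]$. By \eqref{b3}, each $g_k$ is within $C\eps^{2K}$ of $F^D$ in $L^1(Q)$. So the replacement changes the law of $Y$ by $o(1)$ in total variation. The statistic $M(a)$ has bounded variance under both laws by Lemma \ref{mom}, so its centring changes by $o(1)$. The change in $a$ contributes $O_p(\eps^{4K}\sqrt T)$.
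\end{proof}

Since $s_n^2$ is bounded, the assumption that it converges can always be met along subsequences. We use this without comment. The first consequence says when finite speed can be detected at all.

\begin{corollary}\label{test}
Let $T\to\infty$, and let the parameter be constant with $D=1+O(T^{-1/2})$. The statistic
$$\frac1{\sqrt{TJ}}\sum_{i=1}^n\Bigl(\Gamma_{i,2}+\frac r{1+r^2}\Gamma_{i,1}\Bigr)$$
converges in law to $N(0,1)$ if $h=0$, and to $N(b,1)$ if $h\sqrt{TJ}\to b\in(0,\infty)$. No test that has asymptotic level $\alpha$ under all such Brownian sequences has greater limiting power than the one-sided test based on this statistic.
\end{corollary}

\begin{proof}
Take for $\eps$ a large multiple of $T^{-1/2}$. For $\vt=(1,0)$ we have $\sum E_\vt\Gamma_i=O(1)$ by \eqref{images}. The limits follow from Theorem \ref{lan} and Le Cam's third lemma. Now test $(D,h)$ against the single null value $(D-rh/(1+r^2),0)$. By \eqref{I}, $s_n^2=TJh^2\to b^2$, and the Neyman--Pearson lemma gives the bound.
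\end{proof}

\begin{remark}\label{quad}
Under the Brownian hypothesis, a quadratic form in the data is uncorrelated with the fourth Hermite polynomials of the $\xi_i$, which carry the part $J_4$ of the information. Consider a standardized quadratic statistic that is jointly asymptotically normal with the score and insensitive to local changes of $D$. By Le Cam's third lemma its mean shift is at most $h\sqrt{TJ_2}+o(1)$, so its efficiency is at most $J_2/J$. This covers the usual linearized fits of autocovariances and mean square displacements. The bound $J_2/J<2/5$ is equivalent to $(1+r)^2(1+6r^2+r^4)>8r$. It holds because the difference is at least $1-\frac{27}4r+13r^2+12r(r-\frac14)^2>0$.
\end{remark}

\begin{remark}
Some restriction on the length of a perturbation is necessary. If $\sigma=0$ and it covers far more than $e^{\lambda\Delta}$ sampling intervals, then one of them contains no switch, and its increment reveals $v$ exactly.
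\end{remark}

\section{The consistency threshold and the optimal rate}\label{sec:rate}

The next theorem is stated in the original units. Let $\bar\lambda$ and $\bar v$ be given orders of magnitude, and take $D_0=\bar v^2/\bar\lambda$. Let $\mathcal C$ be the class of change point models with
$$\frac{\lambda_j}{\bar\lambda},\ \frac{v_j}{\bar v}\in\Bigl[\frac1K,K\Bigr],\qquad
\Bigl|\frac{\lambda_1}{\lambda_2}-1\Bigr|\ge\frac1K,\qquad
\frac\theta T\in[2\tau_0,1-2\tau_0].$$
Put $R=\bar\lambda^{-1}(1+\bar\lambda\ell)^3$.

In this section $\hat\theta$ is computed from $Z_i=\Delta(\xi_i^2,\xi_i^4)^\top$. If $\bar\lambda\ell$ is smaller than a large constant $K_1=K_1(K)$, we first increase the value of $\sigma$ used in $\ell$ and in \eqref{xi} until $\bar\lambda\ell=K_1$. The data are left as they are.

\begin{theorem}\label{rate}
Let $\Delta,\bar\lambda,\bar v>0$ and $\sigma\ge0$ be arbitrary sequences.

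(i) If $T/R\to\infty$, then $\hat\theta-\theta=O_p(R)$ uniformly over $\mathcal C$.

(ii) There is $c>0$ such that every sequence of estimators $\theta^*$ satisfies
$$\liminf_{n\to\infty}\ \sup_{\mathcal C}P\{|\theta^*-\theta|\ge c\min(R,T)\}>0 .$$
In particular, $\theta/T$ has a uniformly consistent estimator if and only if $T/R\to\infty$.
\end{theorem}

\begin{proof}
(i) The adjustment of $\sigma$ changes $R$ by a bounded factor. Lemma \ref{mom} remains valid, since a smaller true noise level only shrinks the coefficients $g_j$. In our usual units $D_j\asymp1$ and $h_j\asymp h_0$, where $h_0=1/(\bar\lambda\ell)\le1/K_1$, and $R\asymp h_0^{-2}$. By Lemmas \ref{mom} and \ref{ls}, applied along arbitrary sequences in $\mathcal C$, it suffices to prove that $|\nu|\ge ch_0$.

Under a constant parameter, $ES(s_1)S(s_2)=e^{-2\lambda|s_2-s_1|}$. For $s_1<\dots<s_4$ the fourth moment of $S$ is $e^{-2\lambda(s_2-s_1+s_4-s_3)}$, so its fourth cumulant is $-2e^{-2\lambda(s_4+s_3-s_2-s_1)}$. Let $f$ be the step function with values $\rho^{|j|}$. It is bounded by $1$ and has total variation $2$. Integrating over the gaps between the $s_i$, we find that $\xi_0^\circ$ has variance and fourth cumulant
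$$k_2=D\int f^2+\sum g_j^2+O(h),\qquad k_4=-3D^2h\int f^4+O(h^2).$$
The noise term $\sum g_j^2\le1$ is the same on both sides of the change. By \eqref{sums}, $\int f^2\ge1/2$ and $\int f^4\ge1/4$.

The vectors $\mu_j$ are the values of $(k_2,3k_2^2+k_4)^\top$. Hence $k_2$ and $k_4$ both change by at most $C|\nu|$. Suppose that $|\nu|\le h_0$. The formula for $k_2$ gives $|D_1-D_2|\le Ch_0$. Since $|h_1-h_2|\ge ch_0$, the change in $k_4$ is then at least $ch_0-Ch_0^2$. For large $K_1$ this gives $|\nu|\ge ch_0$.

(ii) Let $\lambda_1=\bar\lambda$, $\lambda_2=2\bar\lambda$ and $c=(1-4\tau_0)/2$. We compare the change points $\theta=2\tau_0T$ and $\theta'=\theta+2c\min(R,T)$. It is enough to choose the speeds so that the total variation distance between the two laws stays away from one. Passing to subsequences, there are two cases.

If $\bar\lambda\ell$ is bounded, take $v_1=v_2=\bar v$. The Hellinger affinity of the two complete Poisson processes is $\exp\{-\frac12(\sqrt2-1)^2\bar\lambda(\theta'-\theta)\}$. It is bounded away from zero, and the affinity of the observations is at least as large.

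If $\bar\lambda\ell\to\infty$, take $v_1=\bar v$ and $v_2=\sqrt2\,\bar v$, so that $D_1=D_2=D_0$. Put $\eps=1/(\bar\lambda\ell)$. In our usual units the two parameter functions differ by $(0,\eps/2)$ on an interval of length $O(\eps^{-2})$. We may assume $T\ge1$, by adding observations. By Theorem \ref{lan} the two laws are contiguous.
\end{proof}

\begin{remark}
If $D_1/D_2$ stays away from one, the proof gives $|\nu|\ge c$ and an error of order $\bar\lambda^{-1}+\ell$. The cube in $R$ is thus the price of not knowing the speed.
\end{remark}

\section{Asymptotic distributions and efficiency}\label{sec:dist}

We return to the setting of Section \ref{sec:lan}, and compute $\hat\theta$ and $\tilde\theta$ from $Z_i=I^{-1/2}\Gamma_i$. They depend only on the data and on $\Delta,\sigma,D_0$. For constant $\vt$, let $\mathsf m(\vt)$ be the mean of $\Gamma_i/\Delta$ with $\xi^\circ$ in place of $\xi$. It is a continuous function, given explicitly by the second and fourth moments of $S$ recalled above.

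\begin{lemma}\label{mean}
Uniformly in $\vt,\vt'\in\Theta$,
$$\mathsf m(\vt')-\mathsf m(\vt)=I(\vt'-\vt)+o(|\vt'-\vt|+\eps^K).$$
\end{lemma}

\begin{proof}
Take arbitrary sequences $\vt,\vt'$, put $\delta=|\vt'-\vt|+\eps^K$, and consider a record of length $T\sim\delta^{-2}$. Theorem \ref{lan} applies with a larger $K$. By Le Cam's third lemma, under $P_{\vt'}$ the vector $\delta\sum(\Gamma_i-E_\vt\Gamma_i)$ is asymptotically normal with mean $I(\vt'-\vt)/\delta$. Its variance is bounded by Lemma \ref{mom}, so its expectation differs from this mean by $o(1)$. By the proof of Lemma \ref{mom}(ii), that expectation is $\delta T\{\mathsf m(\vt')-\mathsf m(\vt)\}+O(\delta)$.
\end{proof}

Put $\kappa^2=(\vt_2-\vt_1)^\top I(\vt_2-\vt_1)$. In the original units,
\begin{equation}\label{kappa}
\kappa^2=\frac{1+r^2}{4\ell}\Bigl\{\frac{D_2-D_1}{D_0}-\frac{r}{(1+r^2)\ell}\Bigl(\frac1{\lambda_2}-\frac1{\lambda_1}\Bigr)\Bigr\}^2
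+\frac J{\ell^3}\Bigl(\frac1{\lambda_2}-\frac1{\lambda_1}\Bigr)^2 .
\end{equation}

We need the following facts about the experiment with likelihood ratio process $e^{W(u)-|u|/2}$. The estimator $\tilde u$ is minimax for quadratic loss, and $E\hat u^2=26$ (Ibragimov and Has'minskii, 1981, Sections I.9, VII.2 and VII.3). Moreover $E\tilde u^2=16\zeta(3)\approx19.23$ (Rubin and Song, 1995).

\begin{theorem}\label{limit}
Let $\vt_1,\vt_2\in\Theta$, with $|\vt_2-\vt_1|\ge\eps^K$, $\theta/T\in[2\tau_0,1-2\tau_0]$ and $\kappa^2T\to\infty$. Then
$$\kappa^2(\hat\theta-\theta)\stackrel d\to\hat u,\qquad\kappa^2(\tilde\theta-\theta)\stackrel d\to\tilde u .$$
Every sequence of estimators $\theta^*$, even one that knows $\vt_1$ and $\vt_2$, satisfies
\begin{equation}\label{lam}
\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|\theta'-\theta|\le b/\kappa^2}
E_{\theta'}\min\{\kappa^4(\theta^*-\theta')^2,4b^2\}\ge16\zeta(3),
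\end{equation}
and equality holds for $\tilde\theta$.
\end{theorem}

\begin{proof}
By Lemma \ref{mean}, $\nu=I^{1/2}(\vt_2-\vt_1)+o(\kappa)$. So $|\nu|\sim\kappa\to0$. Up to $o_p(1)$, a linear combination of values of $W_n$ equals $M(a)$, where $a(t)=\varphi(|\nu|^2(t-\theta))I^{-1/2}\nu$ and $\varphi$ is a fixed step function with compact support. This is a perturbation for a larger $K$, and $s_n^2=\int\varphi^2$. By Theorem \ref{lan} the finite-dimensional laws of $W_n$ converge to those of $W$. Lemma \ref{ls} gives the two limits.

Moving the change point to $\theta+u/\kappa^2$ adds the perturbation $\pm(\vt_1-\vt_2)$ between the two points. By \eqref{eq:lan} the log likelihood ratio is $W_n(u)-|u|/2+o_p(1)$. So the local experiments converge weakly to the one described above. The H\'ajek--Le Cam asymptotic minimax theorem (Le Cam, 1986, Section 7.4) states that the supremum, over finite sets of values of $u$, of the limiting maximal risks is at least the minimax risk of the limit experiment. For a finite set in $[-b,b]$ the truncation at $4b^2$ is immaterial, since we may project the estimator on $[-b,b]$. This proves \eqref{lam}. The limit law of $\tilde\theta$ holds along every sequence $\theta'$ in \eqref{lam}, which gives equality.
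\end{proof}

\begin{remark}
It is enough to know the diffusivity up to a bounded factor. Compute the $\xi_i$ from the observations in $[0,\tau_0T/2]$ with such a rough $D_0$, and equate the average of $\xi_i^2$ to $D(1+r^2)/2+(1-r^2)/2$. By Lemma \ref{mom} and the formula for $k_2$, the solution has relative error $O_p(\eps+T^{-1/2})=O_p(\eps)$. Use it as $D_0$ for the later observations. The estimators \eqref{est} are even functions of the later increments, and these are independent of the preliminary value up to a common sign. So the theorem applies conditionally, with $\sqrt\eps$ and $3K$ in place of $\eps$ and $K$, and the limit laws are unchanged.
\end{remark}

We finally estimate the parameters on both sides. Let $\hat\vt_1$ and $\hat\vt_2$ minimize $|\mathsf m(\vt)-\bar\Gamma_j|$ over $\Theta$, where
$$\bar\Gamma_1=I^{1/2}\,\frac{G(\hat\theta)}{\hat\theta},\qquad
\bar\Gamma_2=I^{1/2}\,\frac{G(T)-G(\hat\theta)}{T-\hat\theta}.$$
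Put $\hat\lambda_j=1/\hat h_j$, $T_1=\theta$ and $T_2=T-\theta$.

\begin{theorem}\label{rates}
In the setting of Theorem \ref{limit}, suppose that $T\le\eps^{-K}$ and that $\sqrt T\,{\rm dist}(\vt_j,\partial\Theta)\to\infty$ for $j=1,2$. Then the vectors $\sqrt{T_j}\,I^{1/2}(\hat\vt_j-\vt_j)$ converge in law to independent standard Gaussian vectors. In the original units,
\begin{equation}\label{lamhat}
\sqrt{\frac{JT_j}{\lambda_j^2\ell^3}}\,\Bigl(\frac{\hat\lambda_j}{\lambda_j}-1\Bigr)\stackrel d\to N(0,1).
\end{equation}
These estimators are asymptotically efficient, even in the model in which $\theta$ is known.
\end{theorem}

\begin{proof}
Since $\hat\theta-\theta=O_p(\kappa^{-2})$, \eqref{decomp} gives $G(\hat\theta)-\mu_1\hat\theta=\NN(\theta)+O_p(1/\kappa)$. Here $1/\kappa=o(\sqrt T)$, and the same argument applies after the change. So $\bar\Gamma_j-\mathsf m(\vt_j)$ is, up to $o_p(T^{-1/2})$, the sum of $\Gamma_i-E\Gamma_i$ over the $j$th segment divided by $T_j$.

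Put $\vt_j^*=\vt_j+I^{-1}\{\bar\Gamma_j-\mathsf m(\vt_j)\}$. This point lies in $\Theta$ with probability tending to one. By Lemma \ref{mean}, $\mathsf m(\vt_j^*)-\bar\Gamma_j=o_p(T^{-1/2})$, so the same holds for the minimizer $\hat\vt_j$. A second use of the lemma gives $\hat\vt_j-\vt_j^*=o_p(T^{-1/2})$.

Now apply Theorem \ref{lan} to perturbations of order $T^{-1/2}$ that are constant on each segment. It gives the joint normal limit. It also shows that the model with known $\theta$ is locally asymptotically normal, and that our estimators are asymptotically linear in its score. They therefore attain H\'ajek's bound. Finally $(I^{-1})_{22}=1/J$ and $h_j\sqrt T\to\infty$, so \eqref{lamhat} follows by the delta method.
\end{proof}

\section{Application to the planning of experiments}\label{sec:appl}

We use the original units. The figures below are the asymptotic values for large $\lambda\ell$.

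\subsection{Exact positions at a coarse mesh}
Here $\ell=\Delta$, $r=1$ and $J=7/16$. The $\xi_i$ are the standardized increments. Up to boundary terms, the efficient score for $1/(\lambda\Delta)$ is
$$\sum_i\Bigl\{\frac14\xi_i\xi_{i+1}-\frac18(\xi_i^4-6\xi_i^2+3)\Bigr\}.$$
By Corollary \ref{test}, rejecting a diffusion at level $0.05$ with power $0.95$ takes about $25(\lambda\Delta)^2$ observations. The lag one autocorrelation alone needs seven times as many. If the variance of the increments does not change to first order, then $\kappa^2=\frac7{16}\Delta^{-3}(1/\lambda_2-1/\lambda_1)^2$ in \eqref{kappa}.

\subsection{Frequent positions with measurement errors}
If $\sigma^2$ is much larger than $D\Delta$, then $\ell\approx2\sigma\sqrt{\Delta/D}$, $r\approx0$ and $J\approx3/32$. By \eqref{lamhat}, the smallest relative variance for an estimator of $\lambda$ on a segment of length $T$ is
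$$\frac{256}3\,\frac{\lambda^2\sigma^3}{T}\Bigl(\frac\Delta D\Bigr)^{3/2}.$$
Halving $\sigma$ is thus worth as much as a record eight times longer. To first order, all of this information lies in the kurtosis of the smoothed velocities.

\begin{thebibliography}{99}\small

\bibitem{bai} Bai, J. (1994). Least squares estimation of a shift in linear processes. {\it J. Time Ser. Anal.} 15, 453--472.

\bibitem{bar} Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, I. {\it Comm. Pure Appl. Math.} 14, 187--214.

\bibitem{bl} Barrera, G., Lukkarinen, J. (2022). Quantitative control of Wasserstein distance between Brownian motion and the Goldstein--Kac telegraph process. arXiv:2201.00422.

\bibitem{bm} Bibinger, M., Madensoy, M. (2017). Change-point inference on volatility in noisy It\^o semimartingales. arXiv:1711.08736.

\bibitem{bcg} Bobkov, S.G., Chistyakov, G.P., G\"otze, F. (2019). R\'enyi divergence and the central limit theorem. {\it Ann. Probab.} 47, 270--323.

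\bibitem{cdm} Carpentier, A., Duval, C., Mariucci, E. (2021). Total variation distance for discretely observed L\'evy processes: a Gaussian approximation of the small jumps. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 57, 901--939.

\bibitem{dgi7} De Gregorio, A., Iacus, S.M. (2007). Change point estimation for the telegraph process observed at discrete times. arXiv:0705.0503.

\bibitem{dgi8} De Gregorio, A., Iacus, S.M. (2008). Parametric estimation for the standard and geometric telegraph process observed at discrete times. {\it Stat. Inference Stoch. Process.} 11, 249--263.

\bibitem{dp} Di Crescenzo, A., Pellerey, F. (2002). On prices' evolutions based on geometric telegrapher's process. {\it Appl. Stoch. Models Bus. Ind.} 18, 171--184.

\bibitem{dms} Dolbeault, J., Mouhot, C., Schmeiser, C. (2015). Hypocoercivity for linear kinetic equations conserving mass. {\it Trans. Amer. Math. Soc.} 367, 3807--3828.

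\bibitem{du} Duval, C. (2014). When is it no longer possible to estimate a compound Poisson process? {\it Electron. J. Stat.} 8, 274--301.

\bibitem{dh} Duval, C., Hoffmann, M. (2011). Statistical inference across time scales. {\it Electron. J. Stat.} 5, 2004--2030.

\bibitem{gj} Gloter, A., Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. {\it ESAIM Probab. Stat.} 5, 225--242.

\bibitem{go} Goldstein, S. (1951). On diffusion by discontinuous movements, and on the telegraph equation. {\it Quart. J. Mech. Appl. Math.} 4, 129--156.

\bibitem{ho} Holmes, E.E. (1993). Are diffusion models too simple? A comparison with telegraph models of invasion. {\it Amer. Naturalist} 142, 779--795.

\bibitem{iy} Iacus, S.M., Yoshida, N. (2009). Estimation for the discretely observed telegraph process. {\it Theory Probab. Math. Statist.} 78, 37--47.

\bibitem{ih} Ibragimov, I.A., Has'minskii, R.Z. (1981). {\it Statistical Estimation: Asymptotic Theory}. Springer, New York.

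\bibitem{ja} Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem{ka} Kac, M. (1974). A stochastic model related to the telegrapher's equation. {\it Rocky Mountain J. Math.} 4, 497--509.

\bibitem{kk} Khasminskii, R.Z., Kutoyants, Yu.A. (2018). On parameter estimation of hidden telegraph process. {\it Bernoulli} 24, 2064--2090.

\bibitem{lc} Le Cam, L. (1986). {\it Asymptotic Methods in Statistical Decision Theory}. Springer, New York.

\bibitem{mo} M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. {\it Z. Wahrsch. Verw. Gebiete} 35, 299--314.

\bibitem{pl} Plomer, S., Ernst, T., Gebhardt, P., Schleiff, E., Neininger, R., Schneider, G. (2024). Bivariate change point detection in movement direction and speed. arXiv:2402.02489.

\bibitem{re} Rei\ss, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. {\it Ann. Statist.} 39, 772--802.

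\bibitem{rs} Rubin, H., Song, K.-S. (1995). Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. {\it Ann. Statist.} 23, 732--739.

\bibitem{wu} Wu, W.B. (2005). Nonlinear system theory: another look at dependence. {\it Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

\end{thebibliography}

\end{document}
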